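# A Short Proof of Edge Selection Consistency for Jointly Learned Mixed Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized pseudo-likelihood can estimate several related networks whose variables are of different types. Liu and Zhang established its edge selection consistency by a primal-dual witness argument. We give a short, self-contained proof that needs no witness, subgradient or truncation. Markov's inequality for likelihood ratios controls the score, and two explicit moves lower the objective at any point that is too far from the truth or contains a false edge. The joint result follows from the single-graph result by holding the other classes fixed. Under a weaker smoothness assumption, we improve the error bound for $K$ classes by a factor of at least $\sqrt K$. We also make two implicit requirements of the original statement explicit, and show that it is false without them.

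**Keywords** Edge selection · Group lasso · Irrepresentability · Joint modeling · Pseudo-likelihood

## 1 Introduction

Genomic studies often record counts, categories and continuous measurements under several biological conditions, with the aim of finding which features interact. Yang et al. [13] and Chen et al. [2] analyzed graphical models for such variables through exponential-family conditional distributions. Danaher et al. [3] used group penalties to share information among Gaussian networks. Liu and Zhang [8] combined these directions through the pseudo-likelihood of Besag [1]. Their main results, Propositions 1 and 2 of [8], give an error bound and edge selection consistency for one graph and for $K$ graphs.

The usual route to such results, which [8] reports following, is the primal-dual witness method of Wainwright [12] and Ravikumar et al. [10]. In the general form given by Lee et al. [6], one solves a restricted problem, bounds its error, constructs a dual vector, verifies strict feasibility, and transfers the conclusion to the original problem. The score must be bounded separately. For unbounded variables, Yang et al. [13] do this by first restricting the size of every observation.

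In this paper, we work directly with the objective function. Our single-graph argument uses only upper and lower bounds on the slopes of the penalty, so the hierarchical penalty needs no analysis of its own. The score bound comes from the fact that a likelihood ratio has mean at most one. This removes the restriction on the observations, one of the upper bounds on the tuning parameter, and the polynomial term in the failure probability.

Several ingredients are known. The closest earlier argument is that of van de Geer and Bühlmann [11, Lemmas 6.1 and 6.2], who exclude false positives for the noiseless lasso using a Schur complement. Our second move is a primal version of their calculation. The first move is a standard convexity argument, as in Hjort and Pollard [4]. Huang and Zhang [5] allow data-dependent lasso weights and bound scores through local stability of the Hessian. The likelihood ratio inequality is classical, and orthogonalizing a score against nuisance parameters goes back to Neyman [9]. Li et al. [7] recently profiled out node parameters in a related score matching problem. No theorem from these papers is used below.

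Section 2 describes the model, and Sect. 3 states the results and derives those of [8]. Section 4 gives two examples concerning the original statement, and Sect. 5 concludes. Complete proofs follow in the Supplementary Information.

## 2 Joint Learning of Mixed Graphical Models

### 2.1 Pairwise Exponential Model

Let $p\ge2$, and let $x=(x_1,\dots,x_p)$ have density

$$
\mathcal P(x;\Theta)=\exp\Big\{\sum_r\big[\theta_r^\top B_r+\tfrac12B_r^\top\theta_{rr}B_r+C_r(x_r)\big]+\sum_{r<s}B_r^\top\theta_{rs}B_s-A(\Theta)\Big\}.
$$

Here $B_r=B_r(x_r)\in\mathbb R^{m_r}$ has entries $B_{r:l}$, and $m=\max_r m_r$. The vector $\Theta\in\mathbb R^M$ lists the free parameters, and $T(x)$ lists the statistics that multiply them. The *node coordinates* are the entries of the $\theta_r$ and any free entries of the $\theta_{rr}$. The *edge coordinates* are the entries of the $\theta_{rs}$ with $r<s$. In particular, $M\ge3$.

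The true parameter $\Theta^*$ has edge set $E^*=\{(r,s):r<s,\ \theta^*_{rs}\ne0\}$, with maximum degree $d$. Let $S$ consist of the node coordinates and the coordinates of the true edges.

### 2.2 Regularized Pseudo-likelihood

For independent observations $x^1,\dots,x^n$, put

$$
\ell=\sum_{r=1}^p\ell_r,\qquad \ell_r(\Theta)=-\frac1n\sum_{i=1}^n\log\mathcal P(x_r^i\mid x^i_{\setminus r};\Theta).
$$

Each $\ell_r$ is convex, and is taken to be $+\infty$ where a conditional density cannot be normalized. Write $W=\nabla\ell(\Theta^*)$ and $Q=\nabla^2\ell(\Theta^*)$. As in any exponential family,

$$
v^\top\nabla^2\ell_r(\Theta^*)v=\frac1n\sum_i\operatorname{Var}\big(v^\top T(x^i)\mid x^i_{\setminus r}\big).\tag{1}
$$

Given $K$ classes with $n$ observations each, the estimator of [8] minimizes

$$
\frac1K\sum_k\ell^{(k)}(\Theta^{(k)})+\lambda_1\sum_{r<s}\sum_k\eta^{(k)}_{rs}\|\theta^{(k)}_{rs}\|_F+\lambda_2\sum_{r<s}w_{rs}\Big(\sum_k\|\theta_{rs}^{(k)}\|_F^2\Big)^{1/2}.\tag{2}
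$$

The weights are positive, $\lambda_1>0$ and $\lambda_2\ge0$. Subscripts min and max denote extreme weights. The single-graph estimator is the case $K=1$, $\lambda_2=0$.

## 3 Consistency of Edge Selection

### 3.1 Assumptions

The following conditions apply to each class, with common constants.

**Assumption 1** (*Strong convexity*) The loss is twice continuously differentiable near the ball $\|\Theta-\Theta^*\|_2\le B$. On this ball,

$$
\nabla^2\ell(\Theta)\succeq L_1I,\qquad \|\nabla^2\ell(\Theta)-Q\|_F\le L_2\|\Theta-\Theta^*\|_2,
$$

where $B,L_1,L_2>0$.

**Assumption 2** (*Irrepresentability*) For some $\tau\in(0,1]$, every row of $Q_{S^cS}Q_{SS}^{-1}$ has $\ell_1$ norm at most $(1-\tau)\eta_{\min}/(m\eta_{\max})$.

**Assumption 3** (*Moments*) The means $\mu_{r:l}=\mathbb EB_{r:l}$ satisfy $|\mu_{r:l}|\le\kappa_m$. On an interval $[-q,q]$ with $q>0$, the cumulant generating functions of $B_{r:l}$ and $B_{r:l}^2/2$ have second derivatives at most $\kappa_v$ and $\kappa_h$, respectively.

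**Assumption 4** (*Conditional variances*) For all $r,l$, we have $\operatorname{Var}(B_{r:l}\mid x_{\setminus r})\le\kappa_1$, where $\kappa_1$ may depend on $n$ and $p$.

Assumptions 1 and 3 are those of [8], where the cumulant generating functions are written in terms of $A$. Assumption 2 is their Assumption 5, and is their Assumption 2 when $K=1$. Assumption 4 is weaker than theirs, which also bounds the variances at perturbed parameters, over a range set by a function $\kappa_2(n,p)$.

Assumptions 1 and 2 are properties of the sample. Accordingly, each failure probability below bounds the probability that they hold and the conclusion fails.

### 3.2 Consistency Results

Define

$$
a=K\lambda_1\eta_{\min},\qquad b=K(\lambda_1\eta_{\max}+\lambda_2w_{\max}),\qquad h=\frac{\tau\eta_{\max}}{4(1-\tau)w_{\max}},
$$

$$
\varepsilon=\frac{\tau a}{4(m+1-\tau)},\qquad \rho=\frac2{L_1}\big(\varepsilon\sqrt M+b\sqrt{pd}\big),
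$$

with $h=\infty$ if $\tau=1$. Fix any $\kappa_3>\kappa_v$, and set

$$
\kappa=\max\{\kappa_v,\kappa_h\},\quad \zeta=\min\Big\{q\kappa,\frac{\kappa_3-\kappa_v}{2+2\kappa_m}\Big\},\quad c_2=\frac{\zeta^2}{4\kappa},\quad c_3=\frac{\varepsilon^2}{16\kappa_1\kappa_3}.
$$

Throughout, we suppose that $n\ge c_2^{-1}\log(4pm)$ and that the tuning parameters satisfy

$$
c_3n\ge\log(2p^2m^2),\qquad L_2\rho^2\le\varepsilon,\qquad \lambda_2\le h\lambda_1,\qquad \rho\le B.\tag{3}
$$

For a fixed ratio $\lambda_2/\lambda_1\le h$, both $\varepsilon$ and $\rho$ are proportional to $\lambda_1$. Hence (3) can be met once $n/\kappa_1$ is large enough. Since $M\ge3$, the definition of $\rho$ and the second condition give

$$
\varepsilon/L_1\le\rho/3,\qquad L_2\rho\le\varepsilon/\rho\le L_1/3.\tag{4}
$$

We first treat one graph. Call an objective

$$
F(\Theta)=\ell(\Theta)+\sum_{r<s}g_{rs}(\|\theta_{rs}\|_F)
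$$

*admissible* if all difference quotients of each $g_{rs}:[0,\infty)\to\mathbb R$ lie in $[a,b]$. Let $\mathcal B=\{\Theta:\|\Theta-\Theta^*\|_2\le\rho\}$.

**Proposition 1** *Under Assumptions 1–4 and (3), with failure probability at most $e^{-c_2n}+e^{-c_3n}$, the following hold for all admissible $F$ simultaneously.*

1. *Projecting any point outside $\mathcal B$ onto $\mathcal B$ strictly decreases $F$.*
2. *Every minimizer of $F$ vanishes on $S^c$.*

Because the penalty may be chosen after seeing the data, it may depend on the estimates for the other classes. This yields the joint result.

**Proposition 2** *Suppose (3) holds, and Assumptions 1–4 hold for every class. With failure probability at most $Ke^{-c_2n}+Ke^{-c_3n}$, the objective (2) has a unique minimizer, and for every $k$:*

1. *(Consistency) $\|\widehat\Theta^{(k)}-\Theta^{*(k)}\|_2\le\rho$.*
2. *(No false edges) $\widehat E^{(k)}\subseteq E^{*(k)}$.*
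3. *(Exact recovery) If $\|\theta_{rs}^{*(k)}\|_F>\rho$ for all $(r,s)\in E^{*(k)}$, then $\widehat E^{(k)}=E^{*(k)}$.*

To compare this with Proposition 2 of [8], put

$$
D=\frac{\tau K^2\eta_{\min}\sqrt M}{4(m+1-\tau)}+K^2\eta_{\max}\sqrt{pd}+hw_{\max}pK^{3/2},\qquad R=\frac{2D\lambda_1}{L_1}.
$$

That result asserts the same three conclusions with $R$ in place of $\rho$, and has an additional term $Kc_1\max\{n,p\}^{-2}$ in its failure probability. It takes $n$ large, $\lambda_2\le h\lambda_1$, and

$$
\frac{16(m+1-\tau)}{K\tau\eta_{\min}}\sqrt{\frac{\kappa_1\kappa_3\log(2p^2m^2)}n}\le\lambda_1\le\frac{L_1^2\tau K\eta_{\min}}{16L_2(m+1-\tau)D^2},\tag{5}
$$

together with a further upper bound involving $\kappa_2$, which we do not need.

The left inequality in (5) is exactly the first condition in (3). The right inequality is exactly $L_2R^2\le\varepsilon$. Since $d\le p$, termwise comparison gives $\rho\le R/\sqrt K$. Thus the second condition in (3) follows, and our conclusions imply theirs. Proposition 1 of [8] is the case $K=1$, $\lambda_2=0$, with the last term of $D$ omitted, so that $\rho=R$.

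Two requirements are implicit in [8].

- The error radius must fit inside the ball of Assumption 1, which is our condition $\rho\le B$. By (4), this is automatic when $L_2\ge L_1/(3B)$. Assumption 1 stays true when $L_2$ is enlarged, so no model is excluded, and with such an $L_2$ the whole range (5) is covered.
- The exponent $c_3$, which [8] leaves unspecified, must be allowed to depend on the tuning parameter.

## 4 Two Illustrations

These examples show that the original statement fails if either requirement is dropped. They play no part in the proofs. In both, $K=1$, $p=2$, $B_r=x_r$, $\Theta=(\theta_1,\theta_2,\theta_{12})$, $\eta_{12}=1$, $\lambda_2=0$ and $\tau=1/2$. All variables lie in $[-1,1]$, so Assumptions 3 and 4 of [8] hold with absolute constants and $\kappa_2=\infty$.

### 4.1 The Radius of Strong Convexity

Let $x_1\in\{-1,0,1\}$ and $x_2\in\{-1,1\}$, with $C_1=-\beta x_1^2$, $C_2=0$ and $\Theta^*=(0,0,\beta)$. Assumption 2 is vacuous. As $\beta\to\infty$, we have $\mathbb EQ\to\operatorname{diag}(1/4,1/2,1/4)$, and each conditional law tends to a point mass or a uniform law on two points. The conditional third cumulants therefore tend to zero. So do the third derivatives of $\ell$ at $\Theta^*$, uniformly over samples. The fourth derivatives are bounded everywhere by an absolute constant.

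Hence, for any $L_2>0$, we can choose $B$ small and $\beta>80$ large so that Assumption 1 holds with $L_1=1/5$, with probability tending to one as $n\to\infty$. For small $L_2$ and large $n$, the value $\lambda_1=5$ satisfies the single-graph form of (5), and $R<80$. However, $|\partial\ell/\partial\theta_{12}|\le4$ everywhere, which forces $\widehat\theta_{12}=0$. The error is then at least $\beta>R$.

### 4.2 The Probability Exponent

Let $x_1,x_2$ be independent uniform signs. Then $Q\to\operatorname{diag}(1,1,2)$, and Assumptions 1 and 2 hold with fixed constants with probability tending to one. Take $\lambda_1=C/\sqrt n$ at the left end of (5). For $\widehat\theta_{12}=0$, the sample averages must satisfy

$$
2\,|\overline{x_1x_2}-\bar x_1\bar x_2|\le C/\sqrt n.
$$

By the central limit theorem, this fails with a positive limiting probability. So no $c_3>0$ independent of $n$ and $\lambda_1$ can serve throughout (5).

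## 5 Conclusion and Discussion

The consistency results of [8] follow from one score lemma and two descent moves. The coupling between classes enters only through the slope bounds $a$ and $b$, so the argument applies to other penalties with the same bounds. As in [8], Assumption 1 requires curvature in all $M$ directions. We use this to analyze the estimator directly, and do not address curvature restricted to the true support.

## Supplementary Information: Proofs

Until Sect. S.3, fix one class. Write $\|v\|_Q^2=v^\top Qv$, and let $N\subseteq S$ be the set of node coordinates. Assumption 1 gives $\|v\|_Q^2\ge L_1\|v\|_2^2$. Together with (3) and (4), it also gives, for $\|\Delta\|_2\le\rho$,

$$
\tfrac23Q\preceq\nabla^2\ell(\Theta^*+\Delta)\preceq\tfrac43Q,\tag{6}
$$

$$
\|\nabla\ell(\Theta^*+\Delta)-W-Q\Delta\|_2\le\tfrac12L_2\rho^2\le\tfrac12\varepsilon.\tag{7}
$$

### S.1 The Score

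**Lemma 1** *With failure probability at most $e^{-c_2n}+e^{-c_3n}$, every $v\neq0$ satisfies*

$$
|W^\top v|<\tfrac43\varepsilon\sqrt{M/L_1}\,\|v\|_Q,\tag{8}
$$

$$
|W^\top v|<\tfrac43\varepsilon\|v\|_1\quad\text{if }(Qv)_N=0.\tag{9}
$$

*Proof.* **Sample variances.** Let $Y$ be any of the at most $2pm$ variables $B_{r:l}$ and $B_{r:l}^2/2$. Assumption 3 gives $\log\mathbb Ee^{z(Y-\mathbb EY)}\le\kappa z^2/2$ for $|z|\le q$. Markov's inequality with $z=\pm\zeta/\kappa$ yields

$$
\Pr(|\bar Y-\mathbb EY|>\zeta)\le2e^{-2c_2n}.
$$

Thus, outside an event of probability at most $4pm\,e^{-2c_2n}\le e^{-c_2n}$, expanding the square gives

$$
\frac1n\sum_i(B^i_{r:l}-\mu_{r:l})^2\le\kappa_v+2\zeta+2\kappa_m\zeta\le\kappa_3\quad\text{for all }r,l.\tag{10}
$$

**A basis.** Let $e_j$ be the coordinate vectors, and pad vectors indexed by $N$ with zeros. Define

$$
u_j=\sqrt{L_1}\,Q_{NN}^{-1/2}e_j\quad(j\in N),\qquad u_j=e_j-Q_{NN}^{-1}Q_{Nj}\quad(j\notin N).
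$$

For $j\notin N$ we have $(Qu_j)_N=0$, so $u_j$ has the smallest $Q$-norm in $e_j+\mathbb R^N$. If $T_j=B_{r:l}B_{s:l'}$, this affine space contains a vector $u$ with

$$
u^\top T=(B_{r:l}-\mu_{r:l})(B_{s:l'}-\mu_{s:l'})+\text{constant}.
$$

By (1), Assumption 4 and (10), $\|u\|_Q^2\le\sigma^2:=2\kappa_1\kappa_3$. Since also $\|u_j\|_2\ge1$,

$$
L_1\le\|u_j\|_Q^2\le\sigma^2.\tag{11}
$$

For $j\in N$ we have $\|u_j\|_Q^2=L_1$, so (11) holds for every $j$.

**Likelihood ratios.** The coordinates of node $r$ occur only in $\ell_r$. Hence $Q_{NN}$ is block diagonal, and the rows of $Q$ belonging to node $r$ are rows of $\nabla^2\ell_r(\Theta^*)$. This has two consequences.

- Moving along $u_j$ changes only the one or two losses $\ell_r$ that involve coordinate $j$.
- The entries of $u_j$ on which $\ell_r$ depends are computed from $\nabla^2\ell_r(\Theta^*)$ alone. By (1), they are functions of $X_{\setminus r}=(x^i_{\setminus r})_{i\le n}$. (Set them to zero if this computation is undefined, a case that Assumption 1 excludes.)

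Put $t=\varepsilon/\sigma^2$. Given $X_{\setminus r}$, the $x_r^i$ are independent, and

$$
\exp\{-n[\ell_r(\Theta^*\pm tu_j)-\ell_r(\Theta^*)]\}
$$

is the likelihood ratio of a fixed alternative to their true law. Its mean is at most one. By Markov's inequality,

$$
\ell_r(\Theta^*\pm tu_j)-\ell_r(\Theta^*)>-t\varepsilon/3\tag{12}
$$

except with probability at most $e^{-nt\varepsilon/3}=e^{-8c_3n/3}$. Each $\ell_r$ involves at most $2pm^2$ coordinates, so the number of relevant triples $(r,j,\pm)$ is at most

$$
4p^2m^2\le(2p^2m^2)^{4/3}\le e^{4c_3n/3}.
$$

Thus (12) holds for all of them, except with probability at most $e^{-c_3n}$.

**The bounds.** Suppose Assumption 1, (10) and (12) hold. By (11) and (4),

$$
\|tu_j\|_2\le t\sigma/\sqrt{L_1}\le\varepsilon/L_1\le\rho.
$$

Sum (12) over the at most two losses that change. Taylor's theorem, (6) and (11) give

$$
-\tfrac23t\varepsilon<\ell(\Theta^*\pm tu_j)-\ell(\Theta^*)\le\pm tW^\top u_j+\tfrac23t^2\sigma^2.
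$$

Since $t\sigma^2=\varepsilon$, we obtain $|W^\top u_j|<\frac43\varepsilon$ for every $j$.

Now write $v=\sum_j\alpha_ju_j\neq0$, so that $|W^\top v|<\frac43\varepsilon\|\alpha\|_1$. The sums over $j\in N$ and $j\notin N$ are $Q$-orthogonal. The first has squared $Q$-norm $L_1\|\alpha_N\|_2^2$, and the second has edge coordinates $\alpha_j=v_j$. Hence $\|v\|_Q^2\ge L_1\|\alpha\|_2^2\ge L_1\|\alpha\|_1^2/M$, which gives (8). If $(Qv)_N=0$, then $\alpha_N=0$ and $\|\alpha\|_1\le\|v\|_1$, which gives (9). ∎

### S.2 Proof of Proposition 1

Assume (8) and (9), which do not involve the functions $g_{rs}$. Let $F$ be admissible.

**Part 1.** Write a point outside $\mathcal B$ as $\Theta'+t\Delta$, where $\Theta'=\Theta^*+\Delta$ is its projection, $\|\Delta\|_2=\rho$ and $t>0$. Put $y=\|\Delta\|_Q/\sqrt{L_1}\ge\rho$. By (6) and (8),

$$
\nabla\ell(\Theta')^\top\Delta\ge W^\top\Delta+\tfrac23\|\Delta\|_Q^2>\tfrac43y\big(\tfrac12L_1y-\varepsilon\sqrt M\big)\ge\rho b\sqrt{pd}.
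$$

By convexity, passing from $\Theta'$ to $\Theta'+t\Delta$ raises $\ell$ by more than $t\rho b\sqrt{pd}$. The penalties on non-edges do not decrease. Since $|E^*|\le pd$, those on true edges decrease by at most

$$
tb\sum_{(r,s)\in E^*}\|\Delta_{rs}\|_F\le t\rho b\sqrt{pd}.
$$

Therefore $F(\Theta'+t\Delta)>F(\Theta')$.

**Part 2.** Let $\Theta=\Theta^*+\Delta$ minimize $F$. By Part 1, $\|\Delta\|_2\le\rho$. Suppose that

$$
Z=\sum_{r<s,\ (r,s)\notin E^*}\|\theta_{rs}\|_F>0.
$$

We shrink the false edges and compensate on $S$, using the direction

$$
v_{S^c}=\Theta_{S^c},\qquad v_S=-Q_{SS}^{-1}Q_{SS^c}\Theta_{S^c}.
$$

Each block has at most $m^2$ entries, so $\|v_{S^c}\|_1\le mZ$. Assumption 2 then gives $\|v_S\|_1\le(1-\tau)Z\eta_{\min}/\eta_{\max}$. The definition of $\varepsilon$ and the condition $\lambda_2\le h\lambda_1$ yield

$$
\varepsilon\|v\|_1\le\tfrac14\tau aZ,\qquad b\|v_S\|_1\le\big(1-\tfrac34\tau\big)aZ.\tag{13}
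$$

Since $(Qv)_S=0$ and $\Delta-v$ is supported on $S$, we have $v^\top Q\Delta=v^\top Qv\ge0$. Since $N\subseteq S$, (9) applies to $v$. Together with (7) and (13), this gives

$$
\nabla\ell(\Theta)^\top v\ge-\big(\tfrac43+\tfrac12\big)\varepsilon\|v\|_1\ge-\tfrac12\tau aZ.
$$

Now pass from $\Theta$ to $\Theta-tv$ for small $t>0$. The loss rises by at most $\frac12t\tau aZ+o(t)$. The penalties on non-edges fall by at least $taZ$, and those on true edges rise by at most $tb\|v_S\|_1$. By (13),

$$
F(\Theta-tv)-F(\Theta)\le-\tfrac14t\tau aZ+o(t)<0.
$$

This contradicts minimality, so $Z=0$. ∎

### S.3 Proof of Proposition 2

By a union bound, the conclusions of Proposition 1 hold for all $K$ classes with the stated failure probability. Multiply (2) by $K$, and fix all classes except the $k$th at arbitrary values. The terms involving $\Theta^{(k)}$ form a single-graph objective with

$$
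g_{rs}(z)=K\lambda_1\eta^{(k)}_{rs}z+K\lambda_2w_{rs}\Big(z^2+\sum_{k'\ne k}\|\theta_{rs}^{(k')}\|_F^2\Big)^{1/2}.
$$

The square root is nondecreasing and 1-Lipschitz in $z\ge0$, so this objective is admissible.

Project the classes onto their balls one at a time. By Part 1 of Proposition 1, every point outside the product of the balls is strictly worse than some point inside it. On this compact convex product, (2) is continuous and, by Assumption 1, strictly convex. It therefore has a unique global minimizer, which satisfies conclusion 1.

Each $\widehat\Theta^{(k)}$ minimizes the admissible objective obtained by fixing the other classes at their estimates. Part 2 of Proposition 1 gives conclusion 2. Finally, $\|\widehat\theta^{(k)}_{rs}\|_F\ge\|\theta^{*(k)}_{rs}\|_F-\rho$, which gives conclusion 3. ∎
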